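# A SHARP MAXIMAL INEQUALITY FOR GENERAL RESAMPLING WEIGHTS, WITH APPLICATIONS TO SMIRNOV'S STATISTIC AND THE $L^1$ POINCARÉ CONSTANT

Claude

*Autonomous unpublished manuscript*

When numbers with zero sum are added in random order, the expected maximum of the partial sums never exceeds that of the Brownian bridge with the same quadratic variation. We prove this inequality, with an explicit second-order deficit, and draw two conclusions. First, for a continuous population and every $n\ge2$, an exchangeably weighted bootstrap whose variance estimate for the mean is at most the usual unbiased one approximates the distribution of the one-sided Kolmogorov–Smirnov statistic less well, in $L^1$ distance, than the limit law does. Under moment and convergence conditions on the weights, the leading bias is given by a Wiener–Hopf integral. Second, the best dimension-free constant in the $L^1$ Poincaré inequality on the discrete cube is the Gaussian constant $(\pi/2)^{1/2}$. The proof rests on Koebe's distortion theorem.

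*AMS subject classifications.* Primary 62G09, 60E15; secondary 60G09, 30C55.

*Key words and phrases.* Bootstrap, distribution estimation, exchangeable weights, jackknife, Kolmogorov–Smirnov statistic, Poincaré inequality, univalent function.

## 1. Introduction.

Efron's (1979) bootstrap, Rubin's (1981) Bayesian bootstrap, the wild bootstrap and half-sampling all attach exchangeable random weights to the observations. Their first-order theory covers the whole empirical process [Mason and Newton (1992), Praestgaard and Wellner (1993)].

Hall and Mammen (1994) supplied a second-order theory for means; see also Barbe and Bertail (1995). Under moment conditions, the cumulants of the resampled mean are correct to order $n^{-1/2}$ exactly when the weights have variance $1+o(n^{-1/2})$ and third central moment $1+o(1)$. This criterion still guides the design of weights [Owen (2025)], and matching third moments also helps for certain high-dimensional maxima [Koike (2024)].

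One would like to know whether this choice of weights, or any other, carries second-order accuracy over to suprema of the empirical process. The natural test case is Smirnov's one-sided statistic, which is exactly pivotal for continuous populations. To decide the question for all weights at once, one needs a maximal inequality with the exact leading constant and a second term. General inequalities for the weighted empirical process, such as those of Praestgaard and Wellner (1993) and Maillard and Saumard (2026), are not designed for that precision. Corrected diffusion approximations [Chernoff (1965), Siegmund and Yuh (1982), Siegmund (1985)] are precise enough, but they are asymptotic and treat random walks with a given step distribution.

Our main result is an inequality of the required kind. If $w_1,\dots,w_n$ have zero sum, and $S_0=0,S_1,\dots,S_n$ are their partial sums in uniformly random order, then

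$$E\max_k S_k\le\Big(\frac\pi8\sum_j w_j^2\Big)^{1/2}.\tag{1.1}$$

The right side is the value for a Brownian bridge. We also show that the difference between the two sides is at least $\{\tfrac38-o(1)\}(n^{-1}\sum w_j^2)^{1/2}$, uniformly in $w$. For the empirical process itself the corresponding constant is only $\tfrac16$.

This settles the question negatively. No exchangeable scheme is second-order accurate, in the cumulant sense of Hall and Mammen, for both the mean and Smirnov's statistic. Moreover, if a scheme does not inflate the usual variance estimate for the mean, then at every sample size $n\ge2$ its estimate of Smirnov's distribution is further from the truth, in $L^1$ distance, than the limit law is.

Inequality (1.1) has a second use, which concerns arbitrary nonlinear statistics. Let $C_1$ be the least constant such that

$$E|f-Ef|\le C_1E|\nabla f|\tag{1.2}$$

for all $n$ and all real functions $f$ of $n$ independent fair signs. Here the $j$th component of $\nabla f$ is half the change in $f$ when the $j$th sign is reversed. This is the first-moment analogue of the jackknife inequality of Efron and Stein (1981).

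Talagrand (1993) showed that $C_1$ is finite, and Bobkov and Götze (1999) treated general product measures. Ben Efraim and Lust-Piquard (2008) proved that $C_1\le\pi/2$. Ivanisvili, Li, van Handel and Volberg (2018) showed that this bound is strict, and Ivanisvili and Stone (2024) obtained a very small explicit improvement. The 2018 paper left open whether $C_1$ equals $(\pi/2)^{1/2}$, the best constant for Gaussian variables [Pisier (1986)]. We show that it does. We know of no earlier proof of this fact or of (1.1).

## 2. Methods and theory.

### 2.1. *Summary.*

Section 2.2 describes the resampling schemes, and Section 2.3 states the maximal inequality. Section 2.4 compares resampling with the limit law, and Section 2.5 compares the schemes with one another. Section 2.6 treats (1.2) and the jackknife. Proofs are collected in Section 3.

### 2.2. *Resampling a supremum.*

Let $X_1,\dots,X_n$ be independent with continuous distribution function $F$, and let $\widehat F$ be their empirical distribution function. Write $E'$ for expectation given the data. A *scheme* is a vector $(N_1,\dots,N_n)$ of real random variables which is exchangeable given the data. The $N_j$ may be negative, and their joint law may depend on the data.

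Put $w_j=N_j-n^{-1}\sum_i N_i$. The random signed measure of Hall and Mammen (1994) has distribution function

$$\widehat F^*(x)=\widehat F(x)+n^{-1}\sum_j w_jI(X_j\le x).$$

Smirnov's statistic and its resampled version are

$$D=n^{1/2}\sup_x(\widehat F-F)(x),\qquad D^*=n^{1/2}\sup_x(\widehat F^*-\widehat F)(x).$$

Let $G_n$ be the distribution function of $D$, and $G_n^*$ the conditional distribution function of $D^*$. The limit of $G_n$ is $G(x)=1-\exp(-2x^2)$, $x\ge0$, which has mean $(\pi/8)^{1/2}$.

With $|\cdot|$ denoting the Euclidean norm, define

$$\sigma=n^{-1/2}|w|,\qquad \nu=E'\sigma^2.$$

The conditional variance of the resampled mean is $\nu s^2/n$, where $s^2$ is the unbiased sample variance. Thus $\nu\le1$ says that the scheme does not inflate the usual variance estimate. If the variance of the standardized mean is to be reproduced with error $o(n^{-1/2})$, then necessarily

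$$\nu=1+o(n^{-1/2}).\tag{2.1}$$

EXAMPLE 1 (Bootstrap). Multinomial weights have $\nu=1-n^{-1}$.

EXAMPLE 2 (Bayesian bootstrap). If $n^{-1}(N_1,\dots,N_n)$ is uniform on the simplex, then $\nu=(n-1)/(n+1)$.

EXAMPLE 3 (Wild bootstrap). Independent and identically distributed weights with unit variance have $\nu=1-n^{-1}$.

EXAMPLE 4 (Generalized jackknife). Here a fixed vector is permuted at random. *Half-sampling* is the case where $n$ is even, half the $w_j$ equal $1$ and the others equal $-1$. It has $\nu=1$.

Every scheme is a mixture of those in Example 4, so we begin with that case.

### 2.3. *The expected maximum for permuted weights.*

For $w\in\mathbb R^n$ with zero sum, and a uniform random permutation $\Pi$, put

$$S_k=\sum_{j\le k}w_{\Pi(j)},\qquad m(w)=E\max_{0\le k\le n}S_k.$$

Since the data have no ties,

$$E'D^*=n^{-1/2}E'm(w).\tag{2.2}$$

Define

$$a_n=\Big(\frac{\pi n}{8}\Big)^{1/2},\qquad b_n=\frac{\pi^{1/2}\,\Gamma(n/2+1)}{2\,\Gamma\{(n+1)/2\}}=a_n+O(n^{-1/2}).$$

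**THEOREM 2.1.** (i) *For every $n\ge2$ and every $w\in\mathbb R^n$ with zero sum, (1.1) holds, and*

$$m(w)\le\sigma\big(b_n-\tfrac38\big).\tag{2.3}$$

(ii) *For every $c\in\mathbb R^n$, and independent $U_j$ uniform on $(0,1)$,*

$$E\sup_{0\le t\le1}\sum_jc_j\{I(U_j\le t)-t\}\le(\pi/8)^{1/2}|c|.$$

*The constant $(\pi/8)^{1/2}$ here and in (1.1) is the least that serves for all $n$.*

For half-sampling with $n=2l$, the reflection principle gives

$$m(w)=\binom{2l}{l}^{-1}\sum_{k\ge1}\binom{2l}{l+k}=b_n-\tfrac12.\tag{2.4}$$

Thus (2.3) is attained to within $\sigma/8$ for every even $n$. The vector $(3,-1,-1,-1)$ shows that $\tfrac38$ cannot be replaced by $\tfrac12$.

Inequality (1.1) cannot be obtained by comparing tails with those of the bridge. For $w=(1,-1)$ the maximum reaches $1$ with probability $\tfrac12$, whereas the bridge does so with probability $e^{-1}$.

The theorem also applies outside resampling. For any exchangeable sample whose values are not all equal, conditioning on the order statistics shows that Hurst's rescaled range has mean at most $2b_n-\tfrac34$. For independent samples of sizes $k$ and $l$ from one continuous population, the supremum of the difference of the empirical distribution functions has mean at most $(kl)^{-1/2}(b_{k+l}-\tfrac38)$.

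### 2.4. *Comparison with the limit law.*

**THEOREM 2.2.** *Let $F$ be continuous.*

(i) *For every $n\ge2$ and every scheme with $\nu\le1$, with probability 1,*

$$ED-E'D^*>(\pi/8)^{1/2}-ED\ge0\tag{2.5}$$

*and*

$$\int_0^\infty|G_n^*-G_n|\,dx>\int_0^\infty|G-G_n|\,dx.\tag{2.6}$$

(ii) *For every sequence of schemes satisfying (2.1),*

$$n^{1/2}(ED-E'D^*)\ge\tfrac5{24}+o(1).$$

If $\nu$ depends on the data, the remainder in (ii) is understood in the same sense as that in (2.1). Nothing is assumed about moments of the weights beyond the second.

Part (ii) shows that a scheme which gets the second cumulant of the mean right to order $n^{-1/2}$ must get the first cumulant of $D$ wrong at that order. The error is in the unsafe direction: averaged over levels, the resampled critical values are too small. The statements about means extend to Kuiper's statistic, the range of $n^{1/2}(\widehat F-F)$, with every term doubled.

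We make no claim about the two-sided Kolmogorov statistic, or about coverage at one prescribed level.

### 2.5. *Comparison of different weights.*

For regular schemes the bias can be identified. Let $H_n$ be the empirical distribution of $w_1,\dots,w_n$.

**THEOREM 2.3.** *Let $F$ be continuous, and let the weights be independent of the data. Assume (2.1), and that*

$$E(\sigma^2-1)^2=O(n^{-1}),\qquad \sup_nE\,w_1^6<\infty.$$

*Suppose that $H_n$ converges weakly, in probability, to a fixed law $H$ with characteristic function $\chi$. Then*

$$n^{1/2}(E'D^*-ED)\to\tfrac16-\rho(H),\qquad \rho(H)=\frac1\pi\int_0^\infty\log\Big\{\frac{\xi^2}{2|1-\chi(\xi)|}\Big\}\frac{d\xi}{\xi^2},$$

*and $\rho(H)\ge\tfrac38$.*

The integral is familiar from Wiener–Hopf theory. When $H$ has a density, $\rho(H)+\tfrac16\int y^3\,dH$ is the limiting mean overshoot of a high level by a random walk with steps from $H$ [Siegmund (1985), Chapter X]. This gives $\rho=\tfrac23$ for centered exponential weights and $\rho=-\zeta(\tfrac12)/(2\pi)^{1/2}\approx0.583$ for normal weights.

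Formula (2.4) gives $\rho=\tfrac12$ for symmetric two-point weights. Multinomial weights have $\rho=\tfrac23$; see the remark after the proof of Theorem 2.2. The errors in approximating $ED$ are therefore as follows.

| Approximation | Limit of $n^{1/2}\times$ error |
|---|---|
| Limit law $G$ | $+1/6$ |
| Half-sampling, or wild bootstrap with fair signs | $-1/3$ |
| Wild bootstrap with normal weights | $-0.416$ |
| Efron's bootstrap | $-1/2$ |
| Bayesian bootstrap | $-1/2$ |

Of these schemes only Efron's meets the third-moment condition for the mean, and here it gains nothing by doing so. Under the conditions of Theorem 2.3, adding $n^{-1/2}\{\rho(H)-\tfrac16\}$ to $D^*$ removes the leading bias.

### 2.6. *Consequences for arbitrary statistics.*

**THEOREM 2.4.** (i) *Let $f,f_1,\dots,f_n$ be real functions on $\{-1,1\}^n$, where $f_j$ does not depend on the $j$th coordinate. Under the uniform distribution,*

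$$E|f-Ef|\le\Big(\frac\pi2\Big)^{1/2}E\Big\{\sum_j(f-f_j)^2\Big\}^{1/2}.$$

*The best constant in (1.2) is $C_1=(\pi/2)^{1/2}$.*

(ii) *Let $T$ be an integrable function of $n$ independent observations, not necessarily identically distributed. Let $T_{(j)}$ be any measurable function of the observations other than the $j$th. Then*

$$E|T-ET|\le(2\pi)^{1/2}E\Big\{\sum_j(T-T_{(j)})^2\Big\}^{1/2}.$$

Part (ii) bounds the mean absolute deviation of any statistic by its expected jackknife standard error. It does not follow from the Efron–Stein inequality, because the square root is inside the expectation. We do not claim that its constant is optimal. The indicator of a rare event, with $n=1$ and $T_{(1)}=0$, shows that the constant cannot be below $2$.

## 3. Proofs of Theorems 2.1–2.4.

We first express $m(w)$ as a Fourier integral, as in Haagerup's (1981) treatment of Khintchine's inequality. Let $B_1,B_2,\dots$ be independent Bernoulli variables with mean $t$, and for $c\in\mathbb R^n$ put

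$$J(c)=\int_0^{1/2}E\Big|\sum_jc_j(B_j-t)\Big|\,\frac{dt}{t(1-t)}.$$

For $x\in\mathbb R^n$ with zero sum, put

$$p(t)=\prod_j(1-t+te^{ix_j}),\qquad \Lambda(x)=\int_0^{1/2}\frac{1-\operatorname{Re}p(t)}{t(1-t)}\,dt.$$

Let $w$ have zero sum. The identity of Kac (1954) [see also Spitzer (1956)] gives

$$m(w)=\sum_{k=1}^nk^{-1}ES_k^+=\tfrac12\sum_{k=1}^nk^{-1}E|S_k|.\tag{3.1}$$

Given $\sum B_j=k$, the variable $Y_t=\sum w_jB_j$ is distributed as $S_k$. Since $\int_0^1\binom nkt^{k-1}(1-t)^{n-k}dt=k^{-1}$, we obtain $2m(w)=\int_0^1E|Y_t|\,dt/t$. Also, $Y_{1-t}$ is distributed as $-Y_t$, and $|y|=2\pi^{-1}\int_0^\infty(1-\cos\xi y)\xi^{-2}d\xi$. Hence

$$m(w)=\tfrac12J(w)=\frac1\pi\int_0^\infty\Lambda(\xi w)\frac{d\xi}{\xi^2}.\tag{3.2}$$

Let $\kappa(r)=r/(1+r)^2$. The substitution $r=t/(1-t)$ gives $\kappa(r)=t(1-t)$ and $dr/r=dt/\{t(1-t)\}$. Define

$$L_n(\theta)=\int_0^1\Big[1-\{1-4\kappa(r)\sin^2(\theta/2)\}^{n/2}\Big]\frac{dr}r,\qquad K(v)=\int_0^1\{1-e^{-v\kappa(r)}\}\frac{dr}r.$$

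These are the versions of $\Lambda$ for half-sampling and for the Brownian bridge. The function $\kappa$ is a rotation of Koebe's extremal function, and the next lemma exploits that fact.

We use two classical estimates [Duren (1983), Theorems 2.6 and 2.7]. If $\phi$ is analytic and one-to-one on the unit disc, $\phi(0)=0$ and $0<r=|z|<1$, then

$$|\phi'(0)|\kappa(r)\le|\phi(z)|\le\frac{|\phi'(0)|\,r}{(1-r)^2},\tag{3.3}$$

$$\Big|\frac{\phi'(z)}{\phi(z)}\Big|\ge\frac{1-r}{r(1+r)}=\frac{\kappa'(r)}{\kappa(r)}.\tag{3.4}$$

**LEMMA 3.1.** *Let $n\ge2$, and let $x\in\mathbb R^n$ have zero sum. Put $\theta=\min(\pi,n^{-1/2}|x|)$ and $u=|\sum_j(1-e^{ix_j})|$. Then*

(a) $\Lambda(x)\le L_n(\theta)$;

(b) $\Lambda(x)\le K(|x|^2/2)$;

(c) $K(u)\le\Lambda(x)\le\int_0^\infty e^{-s}\log(2+u/s)\,ds$.

PROOF. If every $e^{ix_j}=1$, then $\Lambda(x)=u=0$ and the assertions are trivial. Assume otherwise, so that $p$ is not constant and $\theta>0$.

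*Step 1: two univalent functions.* The zeros of $p$ are $t_j=(1-e^{ix_j})^{-1}$, for those $j$ with $e^{ix_j}\ne1$. Each has real part $\tfrac12$. On the half-plane $\Omega=\{\operatorname{Re}t<\tfrac12\}$, define $\ell=-\log p$ with $\ell(0)=0$. The derivative

$$\ell'(t)=\sum(t_j-t)^{-1}$$

has positive real part on $\Omega$. Integrating it along segments shows that $\ell$ is one-to-one.

Each $\arg(t_j-t)$ lies in $(-\pi/2,\pi/2)$, so $\operatorname{Im}\ell$ is confined to an open interval of length at most $n\pi$. Therefore $\exp(-2\ell/n)$ is also one-to-one. The map $t=z/(1+z)$ carries the unit disc onto $\Omega$. It follows that

$$\lambda(z)=\ell\Big(\frac z{1+z}\Big)=\sum_j\{\log(1+z)-\log(1+ze^{ix_j})\}$$

and $\phi=1-\exp(-2\lambda/n)$ are one-to-one on the disc. Both vanish at $0$, and $|\lambda'(0)|=u$.

*Step 2: a contour on which $p$ is positive.* Let $t(s)$, $0\le s<h\le\infty$, be the maximal solution in $\Omega$ of $t'=1/\ell'(t)$ with $t(0)=0$. Then $\ell\{t(s)\}=s$ and $p\{t(s)\}=e^{-s}$.

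The curve is bounded, because $|p|\le1$ on it. It eventually leaves every compact subset of $\Omega$. This follows from maximality if $h<\infty$, and from $p\{t(s)\}\to0$ if $h=\infty$. Thus $\operatorname{Re}t(s)\to\tfrac12$ as $s\uparrow h$.

Put

$$z(s)=\frac{t(s)}{1-t(s)},\qquad r(s)=|z(s)|,\qquad g(s)=-\log r(s).$$

The function $g$ is smooth and positive on $(0,h)$. It equals $\log(u/s)+o(1)$ as $s\downarrow0$, and it tends to $0$ as $s\uparrow h$. For $s\ge h$, set $r(s)=1$ and $g(s)=0$.

Because $\sum x_j=0$, we have $p(1-\bar t)=\overline{p(t)}$. In particular $p(0)=p(1)=1$, so the integrand in

$$A(t)=\operatorname{Re}\int_0^t\frac{1-p(\zeta)}{\zeta(1-\zeta)}\,d\zeta$$

is a polynomial. On the line $\operatorname{Re}\zeta=\tfrac12$ this integrand is real and $d\zeta$ is imaginary. Hence $A$ is constant on that line, with value $A(\tfrac12)=\Lambda(x)$.

Along our curve, $dA/ds=-(1-e^{-s})g'(s)$. Integration by parts gives

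$$A\{t(b)\}=\int_0^be^{-s}\{g(s)-g(b)\}\,ds.$$

Letting $b\uparrow h$, we obtain

$$\Lambda(x)=\int_0^\infty e^{-s}g(s)\,ds.\tag{3.5}$$

*Step 3: the total mass of $g$.* Consider the Fourier series

$$C(y)=\sum_{k\ge1}(-1)^{k-1}k^{-2}\cos ky.$$

It equals $\pi^2/12-y^2/4$ for $|y|\le\pi$. By periodicity it is at least $\pi^2/12-y^2/4$ for all $y$.

The harmonic function

$$V(z)=\operatorname{Re}\int_0^z\lambda(\zeta)\frac{d\zeta}\zeta=\operatorname{Re}\sum_j\sum_{k\ge1}\frac{(-1)^{k-1}}{k^2}z^k(1-e^{ikx_j})$$

is continuous on the closed disc. For $|\beta|\le\pi$,

$$V(e^{i\beta})=\sum_j\{C(\beta)-C(\beta+x_j)\}\le\tfrac14\sum_j\{(\beta+x_j)^2-\beta^2\}=\tfrac14|x|^2.$$

By the maximum principle, $V\le|x|^2/4$ throughout the disc.

Along the curve, $dV/ds=-sg'(s)$, so $V\{z(b)\}=\int_0^b\{g(s)-g(b)\}\,ds$. Take $b$ to be the first point at which $g=\varepsilon$, and let $\varepsilon\downarrow0$. Then $b\uparrow h$, and monotone convergence yields

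$$\int_0^\infty g(s)\,ds\le\tfrac14|x|^2.\tag{3.6}$$

*Step 4: a monotone ratio.* Put $\tau(s)=1-e^{-2s/n}$, so that $\phi\{z(s)\}=\tau(s)$ for $s<h$. By (3.4),

$$\frac{\kappa'(r)}{\kappa(r)}|r'(s)|\le\Big|\frac{\phi'(z)}{\phi(z)}\Big|\,|z'(s)|=\frac{\tau'(s)}{\tau(s)}.$$

Hence $R(s)=\kappa\{r(s)\}/\tau(s)$ is nonincreasing on $(0,h)$. If $h<\infty$, then $R$ is continuous at $h$ and equals $1/\{4\tau(s)\}$ beyond it. In either case $R$ is nonincreasing on $(0,\infty)$, with limit $\tfrac14$.

*Step 5: comparison.* We finish with a single-crossing argument, of the kind used by Nazarov and Podkorytov (2000). Put $y=\sin^2(\theta/2)$ and, for $0\le r<1$,

$$\lambda_0(r)=-\tfrac n2\log\{1-4y\kappa(r)\}=n\operatorname{Re}\{\log(1+r)-\log(1+re^{i\theta})\}.$$

Let $r_0$ be the inverse of this increasing function, extended by the value $1$, and let $g_0=-\log r_0$. Then

$$\kappa\{r_0(s)\}=\min\{\tau(s)/(4y),\tfrac14\}.$$

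By Fubini's theorem,

$$\int_0^\infty e^{-s}g_0\,ds=L_n(\theta),\qquad\int_0^\infty g_0\,ds=\int_0^1\lambda_0(r)\frac{dr}r=n\{C(0)-C(\theta)\}=\frac{n\theta^2}4.$$

If $\theta=\pi$, then $R\ge\tfrac14$ gives $r\ge r_0$. So $g\le g_0$ everywhere, and (a) follows from (3.5).

If $\theta<\pi$, then $n\theta^2=|x|^2$ and $y<1$. By Step 4 there is a finite $s_0\ge0$ such that $R\ge1/(4y)$ on $(0,s_0)$ and $R<1/(4y)$ on $(s_0,\infty)$. Since $\kappa$ is increasing and at most $\tfrac14$ on $[0,1]$, we have $g\le g_0$ on the first interval and $g\ge g_0$ on the second. Therefore, by (3.5) and (3.6),

$$\Lambda(x)-L_n(\theta)=\int_0^\infty e^{-s}(g-g_0)\,ds\le e^{-s_0}\int_0^\infty(g-g_0)\,ds\le0.$$

This proves (a).

Appending zeros to $x$ changes neither $\Lambda(x)$ nor $|x|$. As their number increases, $L_n(\theta)\to K(|x|^2/2)$ by dominated convergence, the integrand being at most $|x|^2\kappa(r)/(2r)$. This proves (b).

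For (c), apply (3.3) to $\lambda$ at $z(s)$. It gives $u\kappa\{r(s)\}\le s$ and $1/r(s)\le2+u/s$, and both inequalities persist for $s\ge h$. Thus

$$\int_0^1I\{u\kappa(r)>s\}\frac{dr}r\le g(s)\le\log(2+u/s).$$

Substituting these bounds into (3.5) proves (c). □

**PROOF OF THEOREM 2.1.** Since $\int_0^\infty(1-e^{-a\xi^2})\xi^{-2}d\xi=(\pi a)^{1/2}$,

$$\frac1\pi\int_0^\infty K\big(\tfrac12\xi^2|w|^2\big)\frac{d\xi}{\xi^2}=\frac{|w|}{(2\pi)^{1/2}}\int_0^{1/2}\frac{dt}{\{t(1-t)\}^{1/2}}=\Big(\frac\pi8\Big)^{1/2}|w|.\tag{3.7}$$

Together with (3.2) and Lemma 3.1(b), this proves (1.1).

For (2.3) we may take $\sigma=1$. By (3.2), Lemma 3.1(a) and integration by parts,

$$m(w)\le\frac1\pi\int_0^\infty L_n\{\min(\xi,\pi)\}\frac{d\xi}{\xi^2}=\frac1\pi\int_0^\pi\theta^{-1}\,dL_n(\theta).$$

Write $y=\sin^2(\theta/2)$, and let $Q$ have density $\tfrac n2(1-q)^{n/2-1}$ on $(0,1)$. The substitution $q=4yt(1-t)$ gives

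$$\frac{dL_n}{dy}=2n\int_0^{1/2}\{1-4yt(1-t)\}^{n/2-1}dt=E\big[\{y(y-Q)\}^{-1/2}I(Q<y)\big].$$

The Cusa–Huygens inequality $3\sin a\le a(2+\cos a)$, with $a=\theta/2$, shows that $\theta^{-1}\le\{2+(1-y)^{1/2}\}/(6y^{1/2})$. Hence

$$m(w)\le\frac1{6\pi}E\int_Q^1\frac{2+(1-y)^{1/2}}{y(y-Q)^{1/2}}\,dy.$$

For $0<q<1$,

$$\int_q^1\frac{dy}{y(y-q)^{1/2}}=\frac{2\arccos q^{1/2}}{q^{1/2}}\le\frac\pi{q^{1/2}}-2,\qquad\int_q^1\frac{(1-y)^{1/2}\,dy}{y(y-q)^{1/2}}=\frac\pi{q^{1/2}}-\pi.$$

Since $\tfrac12EQ^{-1/2}=b_n$, we conclude that

$$m(w)\le b_n-\frac2{3\pi}-\frac16<b_n-\frac38.$$

For (ii), form a zero-sum vector $w$ by appending to $c$ a further $l$ entries, each equal to $-l^{-1}\sum c_j$. This adds an independent centered process to the one in (ii). By Jensen's inequality, the expected supremum for $c$ is at most that for $w$, which is $m(w)$. Now apply (1.1) and let $l\to\infty$, so that $|w|\to|c|$.

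The same argument gives $J(c)\le J(w)=2m(w)$. Thus

$$J(c)\le(\pi/2)^{1/2}|c|\qquad\text{for every }c\in\mathbb R^n.\tag{3.8}$$

Optimality of $(\pi/8)^{1/2}$ follows from (2.4), since $b_n/a_n\to1$. □

**PROOF OF THEOREM 2.2.** Birnbaum and Pyke (1958) showed that

$$n^{1/2}ED=\tfrac12q_n,\qquad q_n=\frac{n!}{n^n}\sum_{k=0}^{n-1}\frac{n^k}{k!}.$$

Ramanujan's estimate, proved by Flajolet, Grabner, Kirschenhofer and Prodinger (1995), implies that

$$\frac13\le\frac{n!\,e^n}{2n^n}-q_n\le\frac13+\frac4{135n}.$$

By Stirling's formula, $n!e^n/(2n^n)$ lies between $2a_ne^{1/(12n+1)}$ and $2a_ne^{1/(12n)}$. In particular,

$$n^{1/2}ED=a_n-\tfrac16+o(1).\tag{3.9}$$

By (2.2) and (2.3), $n^{1/2}E'D^*\le\nu^{1/2}(b_n-\tfrac38)$. Under (2.1) the right side is $a_n-\tfrac38+o(1)$, which proves (ii).

The second inequality in (2.5) is Theorem 2.1(ii) with all $c_j=1$. Since $E'\sigma\le1$, the first will follow if $m(w)\le\mu_n\sigma$ for a constant $\mu_n<q_n-a_n$.

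For $n=2$ and $3$ we have $E|S_k|\le\sigma$, so (3.1) allows $\mu_2=\tfrac12$ and $\mu_3=\tfrac34$. These suffice, because $q_2-a_2>0.61$ and $q_3-a_3>0.80$.

For $n\ge4$ take $\mu_n=b_n-\tfrac38$. Malmstén's integral for $\log\Gamma$ gives

$$\log\frac{b_n}{a_n}=\int_0^\infty e^{-nt/2}\,\frac{\tanh(t/4)}{2t}\,dt\le\frac1{4n}.$$

For $n\ge4$ we have $e^{1/(4n)}\le1+0.26/n$ and $e^{1/(12n+1)}\ge1+0.08/n$. Therefore

$$q_n-a_n-\mu_n\ge\frac1{24}-\frac4{135n}-\frac{a_n}{10n}.$$

The right side increases with $n$ and exceeds $0.002$ at $n=4$. This proves (2.5).

Finally, $1-G_n(x)\le\exp(-2x^2)$ for all $x\ge0$. Massart (1990) proved this when the bound is at most $\tfrac12$, and Reeve (2024) removed the restriction. Hence the right side of (2.6) equals $(\pi/8)^{1/2}-ED$. The left side is at least $ED-E'D^*$, so (2.6) follows from (2.5). □

REMARK. For Efron's bootstrap, $S_k+k$ is binomial $(n,k/n)$. Writing $p_k=P(S_k=0)$, we have $ES_k^+=k(1-k/n)p_k$ and $p_k=p_{n-k}$. Formula (3.1) and Cauchy's identity $\sum_{k=0}^np_k=1+q_n$ give $n^{1/2}E'D^*=\tfrac12(q_n-1)$. So the entry $-\tfrac12$ in Section 2.5 is exact for every $n$.

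**PROOF OF THEOREM 2.3.** Put $\Delta(w)=a_n\sigma-m(w)$. We first treat deterministic nonzero vectors $w$. Let $\chi_n$ be the characteristic function of $H_n$, and write

$$v=\tfrac12n\sigma^2\xi^2,\qquad u=n|1-\chi_n(\xi)|\le v.$$

By (3.2) and (3.7),

$$\Delta(w)=\frac1\pi\int_0^\infty\{K(v)-\Lambda(\xi w)\}\frac{d\xi}{\xi^2}.\tag{3.10}$$

We have $K'(v)=\int_0^{1/2}e^{-vt(1-t)}dt\le2/v$. Parts (b) and (c) of Lemma 3.1 therefore give

$$0\le K(v)-\Lambda(\xi w)\le2\log(v/u).$$

Define the probability measure $\widetilde H_n(dy)=\sigma^{-2}y^2H_n(dy)$, and put

$$d_y(\xi)=\xi^{-2}\log\frac{\xi^2y^2}{2(1-\cos\xi y)},\qquad d_0=0.$$

Since $u\ge n\operatorname{Re}\{1-\chi_n(\xi)\}$, Jensen's inequality gives

$$\xi^{-2}\log(v/u)\le\int d_y(\xi)\,\widetilde H_n(dy).\tag{3.11}$$

Now $d_1$ is integrable on $(0,\infty)$ and $d_y(\xi)=y^2d_1(|y|\xi)$. Thus $y\mapsto d_y$ is continuous into $L^1(0,\infty)$, with norm proportional to $|y|$. In particular, for an absolute constant $C_0$,

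$$0\le\Delta(w)\le C_0\,\sigma^{-2}\int|y|^3\,dH_n.\tag{3.12}$$

Suppose that $H_n\to H$ weakly, that the third absolute moments converge to the finite value for $H$, and that $H$ has unit variance. Then $\widetilde H_n$ converges weakly together with its first absolute moment. So the right side of (3.11) converges in $L^1(0,\infty)$.

As $v\to\infty$,

$$K(v)=\int_0^{1/4}\frac{1-e^{-vq}}{q(1-4q)^{1/2}}\,dq=\log v+\gamma+o(1),$$

where $\gamma$ is Euler's constant. The upper bound in Lemma 3.1(c) is likewise $\log u+\gamma+o(1)$ as $u\to\infty$. Hence, whenever $\chi(\xi)\ne1$,

$$K(v)-\Lambda(\xi w)\to\log\frac{\xi^2}{2|1-\chi(\xi)|}.$$

Only countably many $\xi$ are excluded. Dominated convergence in (3.10), with the convergent majorants supplied by (3.11), shows that $\Delta(w)\to\rho(H)$.

Now let the weights be random. The sixth-moment bound ensures that the second and third absolute moments of $H_n$ converge in probability to those of $H$, which therefore has unit variance. Passing to almost surely convergent subsequences, we obtain $\Delta(w)\to\rho(H)$ in probability.

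Furthermore, $E\Delta(w)^2$ is bounded. On $\{\sigma^2\ge\tfrac12\}$ this follows from (3.12). The complementary event has probability $O(n^{-1})$, and on it $\Delta(w)^2\le n$. Thus $E\Delta(w)\to\rho(H)$.

Since $2(\sigma-1)=(\sigma^2-1)-(\sigma-1)^2$ and $|\sigma-1|\le|\sigma^2-1|$, our assumptions give $E\sigma=1+o(n^{-1/2})$. Consequently

$$n^{1/2}E'D^*=a_n-\rho(H)+o(1).$$

Comparison with (3.9) gives the stated limit, and Theorem 2.2(ii) gives $\rho(H)\ge\tfrac38$. □

**PROOF OF THEOREM 2.4.** The reduction to sums of biased Bernoulli variables follows Ivanisvili, Li, van Handel and Volberg (2018) and Ivanisvili, van Handel and Volberg (2020). The new ingredient is (3.8).

Let $\varepsilon$ be uniform on $\{-1,1\}^n$ and independent of the $B_j$. Put

$$\eta_j=\varepsilon_j(1-2B_j),\qquad\Psi(t)=E\{f(\eta)\mid\varepsilon\},\qquad\delta_j=f-f_j.$$

Then $\Psi(0)=f(\varepsilon)$ and $\Psi(\tfrac12)=Ef$. Differentiating the Bernoulli probabilities gives

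$$t(1-t)\Psi'(t)=E\Big\{\sum_j(B_j-t)f(\eta)\Bigm|\varepsilon\Big\}=E\Big\{\sum_j(B_j-t)\delta_j(\eta)\Bigm|\varepsilon\Big\}.$$

The second equality holds because $f_j(\eta)$ does not involve $B_j$.

Unconditionally, $\eta$ is uniform and independent of $(B_1,\dots,B_n)$. Hence, by (3.8),

$$E|f-Ef|\le\int_0^{1/2}E|\Psi'(t)|\,dt\le EJ\{\delta(\varepsilon)\}\le(\pi/2)^{1/2}E|\delta(\varepsilon)|.$$

Taking $f_j$ to be the average of $f$ over its $j$th coordinate gives $C_1\le(\pi/2)^{1/2}$.

For the reverse inequality, take $f=\psi(n^{-1/2}\sum\varepsilon_j)$ with $\psi(y)=\tanh(ay)$. By Taylor's formula and the central limit theorem, $E|f-Ef|\to E|\psi(Z)|$ and $E|\nabla f|\to E\psi'(Z)$, where $Z$ is standard normal. As $a\to\infty$, these limits tend to $1$ and $(2/\pi)^{1/2}$ respectively. This proves (i).

For (ii), let $X$ be the vector of observations and $X'$ an independent copy. Given both, form $X^\varepsilon$ by taking $X_j$ where $\varepsilon_j=1$ and $X_j'$ where $\varepsilon_j=-1$. Apply (i) conditionally to $f(\varepsilon)=T(X^\varepsilon)$ and $f_j(\varepsilon)=T_{(j)}(X^\varepsilon)$. By the triangle inequality,

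$$E|T(X^\varepsilon)-T(X^{-\varepsilon})|\le2\Big(\frac\pi2\Big)^{1/2}E\Big[\sum_j\{T(X^\varepsilon)-T_{(j)}(X^\varepsilon)\}^2\Big]^{1/2}.$$

The vectors $X^\varepsilon$ and $X^{-\varepsilon}$ are independent copies of $X$. By Jensen's inequality the left side is therefore at least $E|T-ET|$. □
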